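# When Is Missingness-Pattern-Adaptive Learning Bayes Optimal?

Claude

*Autonomous unpublished manuscript*

**Abstract**—A missingness-pattern-adaptive classifier generates its weights from the missingness mask through a low-rank dictionary, in order to reduce the competition between patterns. We ask when the competition disappears, so that one dictionary is Bayes optimal on all $2^d$ patterns. For two Gaussian classes in dimension $d\ge5$ we give a complete answer. An optimal dictionary exists for every class mean if and only if the covariance has one common factor or consists of independent pairs and singletons. In the first case rank two suffices in every dimension. We then allow weights that are polynomials of degree $t$ in the mask. Degree $t$ suffices for $t$ common factors. Conversely, if degree $t$ suffices, then after a bounded number of features is discarded, the covariance is a matrix of rank at most $t$ plus a block-diagonal matrix with bounded blocks. These bounds depend only on $t$, and the rank bound is sharp. Finally, with just two common factors, every dictionary can have error nearly $1/8$ or more while the Bayes error is nearly zero.

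**Index Terms**—Missingness patterns, adaptive learning, Bayes optimality, factor analysis, polynomials on the Boolean cube.

## 1 Introduction

When a feature is missing, the best weights for the other features usually change. A single weight vector must therefore compromise between missingness patterns. Gong et al. [1] call this competition, and they address it with the classifier

$$\operatorname{sign}\big((H\bar m)^\top x^o\big),\qquad \bar m=[m^\top,(\mathbf 1-m)^\top]^\top,\qquad \operatorname{rank}H\le k. \tag{1}$$

Here $m\in\{0,1\}^d$ marks the observed features and $x^o=m\odot x$. They bound the generalization error of this class, but do not compare the class with the Bayes classifier.

We ask for which data (1) removes the competition entirely. One might expect only nearly independent features to qualify, since (1) has $O(kd)$ parameters and the optimal weights involve $2^d$ matrix inverses. However, a classifier needs its weights only up to a positive scalar, and that scalar may change with the pattern. For example, let the classes be $N(\pm\mu,I+\mathbf 1\mathbf 1^\top)$. Then the weights

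$$(1+\mathbf 1^\top m)\,\mu-(\mu^\top m)\,\mathbf 1$$

are optimal on every pattern. They are affine in $m$ and span at most two dimensions.

Our main task is to determine what else this freedom permits. The contributions are as follows.

- We list all covariances in dimension $d\ge5$ for which (1) is Bayes optimal for every mean, and we find the least rank in each case (Theorem 4.2).
- We prove a structure theorem for weights of any polynomial degree (Theorem 5.1). Bounded degree suffices exactly when the covariance is a bounded-rank perturbation of a block-diagonal matrix with bounded blocks. No assumption on conditioning is needed.
- We show that a degree one too small can cost a constant classification error (Proposition 6.1).

Section 2 discusses earlier work, and Section 3 gives the model and the optimal rules. Sections 4 and 5 prove the two main theorems. Section 6 contains examples, and Section 7 concludes.

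## 2 Related Work

### 2.1 Optimality After Imputation

Almost any imputation is consistent when it is followed by a sufficiently rich learner [3]. For linear regression, the bias of zero imputation can be small in high dimension [4].

The closest result to ours is due to Reyero Lobo et al. [2, Proposition 5.3]. They consider two Gaussian classes with $d\ge3$ and data missing completely at random. They show that constant imputation followed by a linear classifier is Bayes optimal for all means if and only if the covariance is diagonal. We adopt their criterion. Their result concerns weights of degree zero in the mask, and ours concern all positive degrees.

### 2.2 Pattern-Dependent Weights

Bertsimas et al. [5] study regression coefficients that are affine or polynomial in the mask. NeuMiss [6] approximates the pattern-wise inverse covariances by Neumann series. Hazan et al. [7] give a mask-dependent kernel for low-rank data. Stempfle et al. [8] relate sparse pattern-specific corrections to zeros of the precision matrix. To our knowledge, the covariances for which adaptive classifiers of a given positive degree are optimal have not been characterized.

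The one-factor model goes back to Spearman [9]. Low-rank inversion formulas are standard for factor models with missing entries (see, e.g., [10]), and Proposition 3.1 merely clears their denominator. The substance of this paper lies in the converses.

### 2.3 Polynomials on the Boolean Cube

We repeatedly lower a degree by fixing the variables of a maximal family of disjoint top monomials. This device is due to Nisan and Smolensky (see [11]), and it is central to recent work on rational degree [12]. Those arguments concern Boolean-valued functions. Our functions are real-valued, so we combine the device with a lemma on degrees of products. Its proof uses Bombieri's inequality [13] and a standard maximum-entropy rescaling. Statements of this kind for a linear factor occur in subset-sum lower bounds [14].

## 3 Exact Adaptive Rules

### 3.1 Setting

The label $y$ is uniform on $\{-1,1\}$, and $x\mid y\sim N(y\mu,\Sigma)$ with $\Sigma\succ0$. General class means reduce to this case by centering at their midpoint. The mask is independent of $(x,y)$. We identify $m$ with the set $S\subseteq[d]$ of observed features, and write $S+i$ and $S-i$ for adding and removing a feature.

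**TABLE 1: Notation.**

| Symbol | Meaning |
|---|---|
| $\Sigma_S$, $\Sigma_{J,J'}$ | principal and rectangular submatrices |
| $A(S)$ | $\Sigma_S^{-1}$, padded with zeros to size $d\times d$ |
| $C(S)$ | conditional covariance $\Sigma-\Sigma A(S)\Sigma$ |
| $\hat f(T)$ | $\sum_{S\subseteq T}(-1)^{\lvert T\setminus S\rvert}f(S)$ |

Every function $f$ on the cube is a unique multilinear polynomial, in which $\hat f(T)$ is the coefficient of $\prod_{i\in T}m_i$. Degrees refer to this polynomial, with $\deg0=-\infty$. For vectors and matrices we take the largest degree of an entry. A *top monomial* is a set $T$ with $|T|=\deg f$ and $\hat f(T)\ne0$.

A *rule* is a map $g:\{0,1\}^d\to\mathbb R^d$, and it predicts $\operatorname{sign}(g(m)^\top x^o)$. Its *rank* is the dimension of the span of its values. The classifiers (1) are exactly the rules of degree at most one and rank at most $k$.

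Put $w=m\odot g(m)$. The error on pattern $S$ is

$$\Phi\big(-w^\top\mu/\sqrt{w^\top\Sigma w}\big), \tag{2}$$

where $\Phi$ is the standard normal distribution function, or $1/2$ if $w=0$. If $\mu_S\ne0$, the rule is Bayes optimal on $S$ precisely when $w(S)$ is a positive multiple of $A(S)\mu$. If $\mu_S=0$, every rule is optimal on $S$.

We call $g$ *exact* for $(\Sigma,\mu)$ if it is optimal on every pattern. The *adaptive degree* $\tau(\Sigma)$ is the least $t$ such that every $\mu$ admits an exact rule of degree at most $t$.

### 3.2 Factors and Blocks

**Proposition 3.1.** *Let $\Sigma=B+L$, where $B\succ0$ is block diagonal with blocks of size at most $b$, and $\operatorname{rank}L=r$. Then $\tau(\Sigma)\le(r+1)b-1$. If $b=1$, every $\mu$ admits an exact rule of degree at most $r$ and rank at most $r+1$.*

*Proof:* Write $L=V\Lambda V^\top$, where $\Lambda$ is an $r\times r$ diagonal sign matrix. Let $E(S)$ be the padded inverse of $B_S$. Its $i$th row depends only on the mask in the block of $i$, and vanishes when $m_i=0$. Thus $E=\operatorname{diag}(m)E'$ with $\deg E'\le b-1$.

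Put $K=I+\Lambda V^\top EV$. Then $\det K=\det\Sigma_S/\det B_S>0$, and the Woodbury identity gives $A=E-EVK^{-1}\Lambda V^\top E$. Hence

$$g=E'\big((\det K)\mu-V\operatorname{adj}(K)\Lambda V^\top E\mu\big) \tag{3}$$

satisfies $m\odot g=(\det K)A\mu$ and has degree at most $b-1+rb$. If $b=1$, then $E'=B^{-1}$, so $g$ takes values in the column space of $B^{-1}[\mu,V]$. □

## 4 Characterization of the Dictionary Model

Call $\mu$ *generic* if its coordinates are algebraically independent over the field $\mathbb Q(\Sigma)$ generated by the entries of $\Sigma$. Almost every $\mu$ is generic. We first show that the scalars in an exact rule form a low-degree polynomial.

**Lemma 4.1.** *Let $d\ge2t+3$, let $\mu$ be generic, and let $g$ be exact with $\deg g\le t$. Then $w=sA\mu$ for a function $s$ with $\deg s\le t$ and $s(S)>0$ for all $S\ne\emptyset$.*

*Proof:* Exactness defines $s(S)>0$ for $S\ne\emptyset$, and

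$$(\Sigma w)_i=\mu_is\qquad\text{on the facet }m_i=1. \tag{4}$$

So $s$ has degree at most $t+1$ on each such facet. Expand $s$ in the variables $1-m_j$, choosing $s(\emptyset)$ so that the product of all $d$ variables has coefficient zero. Every other monomial survives on some facet $m_i=1$. Therefore $\deg s\le t+1$.

For $|T|=t+1$, compare coefficients in (4) for each $i\notin T$. Since $\hat w(T)$ is supported on $T$, the vector $\hat s(T)\mu_{T^c}$ lies in the column space of $\Sigma_{T^c,T}$. This space is defined over $\mathbb Q(\Sigma)$, and it is proper because $|T^c|>|T|$. Genericity forces $\hat s(T)=0$. □

**Theorem 4.2.** *Let $d\ge5$ and $k\ge1$. The class (1) contains an exact rule for every $\mu$ if and only if at least one of the following holds.*

*(a) $k\ge2$ and $\Sigma=D\pm vv^\top$ for a diagonal $D\succ0$ and a vector $v$.*

*(b) Up to a permutation, $\Sigma$ is block diagonal with blocks of size at most two, and it has at most $k-1$ correlated pairs.*

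*Proof:* In case (a), apply Proposition 3.1. In case (b), put $u=\Sigma^{-1}\mu$ and $\theta_i=\mu_i/\Sigma_{ii}-u_i$. Summing over the correlated pairs, set

$$g(m)=u+\sum_{\{i,j\}}\big(\theta_i(1-m_j)+\theta_j(1-m_i)\big)(e_i+e_j).$$

This rule satisfies $m\odot g=A\mu$ and has rank at most $k$.

For the converse, rescale the features so that $\Sigma_{ii}=1$, and then choose a generic $\mu$. By Lemma 4.1 we may write

$$s=s_0+\sum_is_im_i,\qquad w_i=m_i\Big(a_i+\sum_{j\ne i}G_{ij}m_j\Big),$$

where $\sigma_i:=s_0+s_i>0$. Comparing coefficients in (4) gives $a_i=\mu_i\sigma_i$ and, for distinct $i,j,l$,

$$G_{ij}+\Sigma_{ij}G_{ji}=\mu_is_j-\Sigma_{ij}\mu_j\sigma_j, \tag{5}$$

$$\Sigma_{ij}G_{jl}+\Sigma_{il}G_{lj}=0. \tag{6}$$

Consider the graph that joins correlated features.

*Step 1: Every component is a clique.* Otherwise we may relabel so that $\Sigma_{12}=\alpha\ne0$, $\Sigma_{13}=\beta\ne0$ and $\Sigma_{23}=0$. Equation (6) gives $G_{12}=G_{13}=0$. For $\{1\}\subseteq S\subseteq\{1,2,3\}$ we therefore have

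$$a_1=w_1=s\,\frac{\mu_1-\alpha\mu_2m_2-\beta\mu_3m_3}{1-\alpha^2m_2-\beta^2m_3}.$$

Since $a_1\ne0$ and $s$ is affine, it follows that

$$\frac1{\mu_1}-\frac{1-\alpha^2}{\mu_1-\alpha\mu_2}-\frac{1-\beta^2}{\mu_1-\beta\mu_3}+\frac{1-\alpha^2-\beta^2}{\mu_1-\alpha\mu_2-\beta\mu_3}=0.$$

As a rational function of $\mu$, the left side has a pole along $\mu_1=0$. It cannot vanish at a generic point.

*Step 2: A clique with at least three vertices has one factor.* On a triangle, say $\{1,2,3\}$, write $\Sigma_{ij}=\lambda v_iv_j$ for $i\ne j$, with $\lambda=\pm1$ and $v_i\ne0$. Put $\gamma_i=\lambda v_i^2$ and $D_i=1-\gamma_i$. Since $\gamma_i\gamma_j=\Sigma_{ij}^2<1$, at least two of the $D_i$ are positive.

Equation (6) reads $v_iG_{ij}+v_jG_{ji}=0$. With $\xi_i=\mu_i/v_i$, equation (5) becomes

$$D_iG_{ij}=v_i(\xi_is_j-\gamma_j\xi_j\sigma_j).$$

Define $\eta_i$ by $D_i\sigma_i=s_0+\gamma_i\eta_i$, so that $D_is_i=\gamma_i(s_0+\eta_i)$. Substitute these relations into $\lambda D_iD_j(v_iG_{ij}+v_jG_{ji})=0$ and divide by $\gamma_i\gamma_j$. The result is

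$$(\xi_j-\gamma_i\xi_i)\eta_i+(\xi_i-\gamma_j\xi_j)\eta_j=0.$$

These are three linear equations in $\eta$. Their determinant is a polynomial in $\xi$, whose value at $\xi_3=0$ is

$$\pm\,\xi_1\xi_2(\gamma_1D_2\xi_1+\gamma_2D_1\xi_2).$$

So this polynomial is nonzero. The $v_i$ are algebraic over $\mathbb Q(\Sigma)$, and hence genericity gives $\eta=0$.

Thus $D_i\sigma_i=s_0$. It follows that $s_0>0$, that every $D_i=s_0/\sigma_i$ is positive, and that $s_i=\gamma_is_0/D_i\ne0$. In particular, $D_i$ does not depend on the triangle. On the whole clique $Q$, every $3\times3$ principal submatrix of $L=\Sigma_Q-\operatorname{diag}(D_i)$ has rank one and nonzero entries. Hence $L_{ij}=L_{1i}L_{1j}/L_{11}$, and $L$ has rank one.

*Step 3: Such a clique excludes all other edges.* Let $j\in Q$, and let $\{i,l\}$ be an edge outside $Q$. Equation (5) gives $G_{ij}=\mu_is_j\ne0$. Equation (6) gives $\Sigma_{li}G_{ij}=0$, a contradiction. So $\Sigma$ has the form in (a) or the block form in (b).

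*Step 4: The rank.* Let $\Omega=\Sigma^{-1}$. Let $W$ be the span of the values of an exact rule for $\mu=\Sigma u$, where $u\ne0$. The complete pattern shows that $u\in W$. Moreover,

$$A([d]-j)\mu=u-(u_j/\Omega_{jj})\,\Omega e_j.$$

So if $u_j\ne0$ and $\mu_{[d]-j}\ne0$, then $W$ contains $\Omega e_j+ce_j$ for some $c$.

If a feature $j$ is correlated with another feature, the choice $u=e_j$ gives $\dim W\ge2$. If $\Sigma$ has the block form in (b) with $p\ge1$ correlated pairs, choose one member $j$ of each pair, and let $u$ be the sum of these $e_j$. Then $u$ and the $p$ vectors just obtained are linearly independent, so $\dim W\ge p+1$. □

Steps 1–3 use only one generic mean. Consequently, if $\Sigma$ has neither of the two forms, then for almost every $\mu$ no dictionary of any rank is exact.

## 5 Structure Theorem for Higher Degrees

Common factors and small blocks are the two mechanisms in Theorem 4.2. We now show that no further mechanism appears at any fixed degree.

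**Theorem 5.1.** *Let $t\ge1$ and $\tau(\Sigma)\le t$. After discarding at most $2^{O(t)}$ features and permuting the others, the remaining covariance equals $B+L$, where $L$ is symmetric,*

$$\operatorname{rank}L\le t,$$

*and $B$ is block diagonal with blocks of size at most $2^{O(t^3)}$. The implied constants are absolute.*

The proof needs three lemmas. The first deals with the dependence of the scalar $s$ on the mean.

**Lemma 5.2.** *Suppose that $\tau(\Sigma)\le t$ and $d\ge2t+3$.*

*(i) There is a function $q$, positive on nonempty patterns, with $\deg q\le2t$ and $\deg(qA)\le2t+1$.*

*(ii) For every $u\in\mathbb R^d$ and every nonempty $Y\subseteq[d]$, there is a nonzero function $s$ on the subsets of $Y$ with $\deg s\le t$ and $\deg(sCu)\le t+1$.*

*Proof:* (i) The conditions $\deg s\le t$ and $\deg(sA\nu)\le t+1$ form a homogeneous linear system in $s$. Its coefficients are polynomials in $\nu$ over $\mathbb Q(\Sigma)$. Its rank is therefore maximal, and locally constant, at a generic point $\nu=\mu$. So the solution $s$ from Lemma 4.1 extends to a smooth family of solutions $s_\nu$ near $\mu$.

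Differentiate $w_\nu=s_\nu A\nu$ with respect to $\nu_j$ at $\mu$. This gives

$$s^2Ae_j=s\,\partial_jw-(\partial_js)\,w.$$

The right side has degree at most $2t+1$ in the mask. Take $q=s^2$.

(ii) If $\mu=\Sigma u$ is generic, use Lemma 4.1 and the identity $sCu=s\mu-\Sigma w$. Such $u$ are dense. For any other $u$, normalize the restrictions of these functions $s$ to have norm one, and pass to a convergent subsequence. □

Degrees need not add on the cube, because $m_i^2=m_i$. They do add when one factor has many disjoint top monomials.

**Lemma 5.3.** *Let $f,h$ be nonzero functions of degrees $a\ge1$ and $c$. If $f$ has more than $c\,2^{a+c-1}$ pairwise disjoint top monomials, then $\deg(fh)=a+c$.*

*Proof:* Assume $c\ge1$, the other case being trivial. For a formal polynomial $F=\sum_\alpha F_\alpha x^\alpha$, put $\|F\|^2=\sum_\alpha\alpha!\,F_\alpha^2$. For homogeneous $F,F'$ of degrees $a,c$, the Bombieri inequalities [13] state that

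$$\|F\|^2\|F'\|^2\le\|FF'\|^2\le\binom{a+c}{a}\|F\|^2\|F'\|^2. \tag{7}$$

Let $F,F'$ be the top homogeneous parts of $f,h$, and suppose that $\deg(fh)<a+c$. Then every monomial of the formal product $FF'$ contains a squared variable. This property survives rescaling of the variables.

Let $T_1,\dots,T_N$ be disjoint top monomials of $f$, and put $p=N^{-1}\sum_l\mathbf 1_{T_l}$. The smooth function

$$\theta\mapsto\log\sum_TF_T^2e^{\langle\theta,\mathbf 1_T\rangle}-\langle\theta,p\rangle$$

is bounded below by $\min_l\log F_{T_l}^2$, so its gradient takes arbitrarily small values. After the rescaling $x_i\mapsto e^{\theta_i/2}x_i$, the $i$th coordinate of this gradient equals $\|\partial_iF\|^2/\|F\|^2-p_i$. For any $\varepsilon>0$ we may thus assume that $\|\partial_iF\|^2\le(1/N+\varepsilon)\|F\|^2$ for all $i$.

The operator $\partial_i^2$ multiplies the contribution of $x^\alpha$ to the squared norm by $\alpha_i(\alpha_i-1)$. Since $F$ and $F'$ are multilinear, (7) gives

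$$
\begin{aligned}
2\|F\|^2\|F'\|^2&\le\sum_i\|\partial_i^2(FF')\|^2=4\sum_i\|\partial_iF\,\partial_iF'\|^2\\
&\le2^{a+c}(1/N+\varepsilon)\|F\|^2\sum_i\|\partial_iF'\|^2.
\end{aligned}
$$

The last sum equals $c\|F'\|^2$. Letting $\varepsilon\to0$ yields $N\le c\,2^{a+c-1}$. □

**Lemma 5.4.** *Let $\deg f,\deg h\le n$. One can set at most $n^34^n$ variables to zero so that the restrictions $f',h'$ satisfy $\deg f'+\deg h'\le\deg(fh)$.*

*Proof:* Suppose that the inequality fails for the current restrictions. Then both are nonzero and $\deg(f'h')<\deg f'+\deg h'$, so $f'$ is not constant. By Lemma 5.3, a maximal disjoint family of top monomials of $f'$ has at most $n4^n$ members. Setting their variables to zero lowers $\deg f'$. This happens at most $n$ times. □

*Proof of Theorem 5.1:* Put

$$n=2t+1,\qquad z=n^34^n,\qquad N_1=3n^2(z+1),\qquad N_0=N_1+n8^n+1.$$

We may assume that $d>n^2N_0+N_1$, since otherwise all features can be discarded. Take $q$ from Lemma 5.2, and put $P=qA$ and $R=qC$. Both have degree at most $n$.

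We use three standard Schur complement identities. For distinct $i,j\notin S$,

$$C_{ii}(S)\,A_{ii}(S+i)=1, \tag{8}$$

$$C_{ij}(S)^2=C_{jj}(S)\big(C_{ii}(S)-C_{ii}(S+j)\big). \tag{9}$$

For distinct $i,j\in U$,

$$A_{ij}(U)^2=A_{jj}(U)\big(A_{ii}(U)-A_{ii}(U-j)\big). \tag{10}$$

*Step 1: Preparing the denominator.* While $q$ is nonconstant and does not have $N_0$ disjoint top monomials, set the variables of a maximal disjoint family to zero. This discards at most $n^2N_0$ features. Let $Y_0$ be the set of remaining features. From now on, all patterns are subsets of $Y_0$. Let $\delta\le n-1$ be the degree of $q$ on this cube.

Call a face of this cube *large* if it fixes at most $N_1$ variables. Fixing variables does not change the coefficient of a top monomial that avoids them. So either $\delta=0$, or $q$ keeps more than $n8^n$ disjoint top monomials on each large face. By Lemma 5.3, on every large face,

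$$\deg q=\delta,\qquad\deg(qf)=\delta+\deg f\quad\text{whenever }\deg f\le2n. \tag{11}$$

We regard functions on parallel faces as functions of the same free variables.

*Step 2: Conditional variances.* For $i\in Y_0$ and $S\not\ni i$, identity (8) gives

$$R_{ii}(S)\,P_{ii}(S+i)=q(S)\,q(S+i).$$

The right side has degree at most $2\delta$. Lemma 5.4 provides $Z_i\subseteq Y_0-i$ with $|Z_i|\le z$ such that, for $S$ avoiding $Z_i+i$, the degrees of the two factors on the left sum to at most $2\delta$. Call $i$ *good* if $\deg R_{ii}\le\delta$ there. Otherwise call $i$ *bad*, in which case $\deg P_{ii}(S+i)<\delta$ there.

We claim that at most $(2z+1)\delta$ features are bad. A digraph with out-degrees at most $z$ is $(2z+1)$-colorable. So if the claim fails, there is a set $J$ of $\delta+1$ bad features with $J\cap Z_i=\emptyset$ for all $i\in J$.

Let $S$ avoid $J$ and these $Z_i$, and put $U=S\cup J$. For distinct $i,j\in J$, identity (10) gives

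$$q(U-j)P_{ij}(U)^2=P_{jj}(U)\big(q(U-j)P_{ii}(U)-q(U)P_{ii}(U-j)\big).$$

The right side has degree less than $3\delta$ in $S$. By (11), $\deg\big(P_{ij}(U)^2\big)<2\delta$. Apply Lemma 5.4 with $f=h=P_{ij}(U)$ for each pair. We reach a large face on which the whole matrix $P(S\cup J)_{J,J}$ has degree less than $\delta$.

Let $T$ be a top monomial of $q(S\cup J)$ on this face, so that $|T|=\delta<|J|$. Choose $u\ne0$ in $\mathbb R^J$ with $\Sigma_{T,J}u=0$. For $S\subseteq T$ we have $C(S)_{J,J}u=\Sigma_Ju$. Since $A(S\cup J)_{J,J}$ is the inverse of $C(S)_{J,J}$, this gives

$$P(S\cup J)_{J,J}\,\Sigma_Ju=q(S\cup J)\,u.$$

The coefficient of the monomial $T$ is zero on the left and nonzero on the right. This proves the claim.

We discard the bad features from the matrix, but keep their mask variables available in the argument.

*Step 3: Separated sets have small rank.* Join two good features $i,j$ if $j\in Z_i$ and $i\in Z_j$. The resulting graph $\Gamma$ has maximum degree at most $z$. Call two sets of good features *separated* if they are disjoint and no edge joins them. We claim that

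$$\operatorname{rank}\Sigma_{J,J'}\le t\qquad\text{for all separated }J,J'. \tag{12}$$

It suffices to treat $|J|=|J'|=t+1$. Let $S$ avoid $J\cup J'$ and all $Z_i$ with $i\in J\cup J'$. Take one feature from each set, and name them $i,j$ so that $j\notin Z_i$. Write $\Delta f(S)=f(S+j)-f(S)$. Identity (9) gives

$$q(S+j)R_{ij}^2=R_{jj}\big(R_{ii}\,\Delta q-q\,\Delta R_{ii}\big).$$

Both $q$ and $R_{ii}$ have degree at most $\delta$ even when $m_j$ is free, so $\Delta q$ and $\Delta R_{ii}$ have degree less than $\delta$. The right side thus has degree less than $3\delta$. As before, (11) and Lemma 5.4 give a set $Y$ such that

$$\deg R_{J,J'}<\delta\qquad\text{on the subsets of }Y.$$

At most $2(t+1)(z+1)+(t+1)^2z\le N_1$ variables have been fixed. Hence this face is large and $Y\ne\emptyset$.

Now let $u$ be supported on $J'$. Take $s$ from Lemma 5.2(ii), and put $h=s\,(Cu)_J$. Then $qh=s\,(Ru)_J$ has degree less than $\deg s+\delta$. By (11), $\deg h<\deg s$.

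Let $T$ be a top monomial of $s$, so that $|T|\le t$. For $S\subseteq T$, the vector $A(S)\Sigma u$ is supported on $T$. Therefore

$$0=\hat h(T)=\hat s(T)\,(\Sigma u)_J-\Sigma_{J,T}\,\zeta$$

for some vector $\zeta$. Thus the column space of $\Sigma_{J,J'}$ is covered by the finitely many column spaces of the matrices $\Sigma_{J,T}$ with $|T|\le t$. A real vector space covered by finitely many subspaces lies in one of them. This proves (12).

*Step 4: Extracting the factors.* Choose separated sets $J,J'$ of equal and maximal size such that $\Sigma_{J,J'}$ is invertible. They may be empty, and by (12) their size is at most $t$. Discard them and their neighbors in $\Gamma$, which removes at most $2t(z+1)$ features. On the remaining features define

$$L_{ij}=\Sigma_{i,J'}\,(\Sigma_{J,J'})^{-1}\,\Sigma_{J,j}.$$

Then $\operatorname{rank}L\le t$. If $i\ne j$ are not adjacent, the sets $J+i$ and $J'+j$ are separated. By maximality their submatrix is singular, and so $L_{ij}=\Sigma_{ij}$.

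The skew-symmetric matrix $L-L^\top$ therefore has at most $z$ nonzero entries in each row. Its row space is spanned by at most $2t$ rows, so it has at most $2tz$ nonzero columns. Discard these features too. Now $L$ is symmetric, and the graph of nonzero off-diagonal entries of $B=\Sigma-L$ is a subgraph of $\Gamma$. In total, $2^{O(t)}$ features have been discarded.

*Step 5: Bounding the blocks.* Let $U$ be an induced path in the graph of $B$, with endpoints $i\ne j$. Consider the face $\{i,j\}\subseteq S\subseteq U$. If $S\ne U$, then $i$ and $j$ are disconnected in $B_S$, so $\operatorname{adj}(B_S)_{ij}=0$. If $S=U$, this entry is, up to sign, the product of the entries along the path. Hence

$$\psi(S)=q(S)^{t+1}\operatorname{adj}(B_S)_{ij}/\det\Sigma_S$$

is nonzero at exactly one vertex of the face, and so has degree $|U|-2$.

For $\theta\in\{0,1\}$, factor $\theta e_je_i^\top-L=X_\theta W_\theta^\top$ using $t+1$ columns. The matrix determinant lemma gives

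$$q^{t+1}\,\frac{\det B_S+\theta\operatorname{adj}(B_S)_{ij}}{\det\Sigma_S}=\det\big(qI+W_\theta^\top PX_\theta\big).$$

Subtracting the two cases shows that $\deg\psi\le(t+1)n$. Shortest paths are induced, so every component of the graph of $B$ has diameter at most $(t+1)n+1$. Its size is at most $(z+1)^{(t+1)n+1}=2^{O(t^3)}$. □

Together with Proposition 3.1, this gives a two-sided statement in which no feature is discarded.

**Corollary 5.5.** *Let $\chi(\Sigma)$ be the least value of $b+r$ over all decompositions as in Proposition 3.1, allowing a permutation of the features. In every dimension,*

$$\tau(\Sigma)\le\chi(\Sigma)^2,\qquad\chi(\Sigma)\le2^{O((\tau(\Sigma)+1)^3)}.$$

*Proof:* The first bound follows from Proposition 3.1. For the second, apply Theorem 5.1 with $t=\tau(\Sigma)+1$, and extend $B$ by the identity on the discarded features. Then $\Sigma-B$ has rank $r'\le2^{O(t)}$. The form $B$ is positive definite on the kernel of $\Sigma-B$, so it has at most $r'$ nonpositive eigenvalues. Replace these by one, block by block. The result is positive definite and differs from $\Sigma$ by a matrix of rank at most $2r'$. □

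## 6 Examples and Error Gaps

### 6.1 Sharpness and a Markov Chain

Let $\Sigma=I+VV^\top$, where $V\in\mathbb R^{d\times t}$ and any $t$ rows of $V$ are independent. Then $\tau(\Sigma)\le t$. For large $d$, any decomposition as in Theorem 5.1 retains $2t$ features in distinct blocks. Split them into sets $J,J'$ of size $t$. The matrix $L_{J,J'}=V_JV_{J'}^\top$ is invertible, so the rank bound in the theorem cannot be lowered.

A covariance with few parameters can still have large adaptive degree. Take $\Sigma_{ij}=\rho^{|i-j|}$ with $0<\rho<1$. Among patterns containing $1$ and $d$, the Markov property shows that $A_{1d}(S)\ne0$ only for $S=\{1,d\}$. If $d\ge2\tau(\Sigma)+3$, Lemma 5.2(i) then gives $d-2\le2\tau(\Sigma)+1$. In either case, $\tau(\Sigma)\ge(d-3)/2$.

### 6.2 The Cost of Too Small a Degree

**Proposition 6.1.** *Let $d>r\ge1$, and let the mask be uniform. Put $V_{il}=i^{l-1}$ for $1\le l\le r$, and $\nu_i=i^r$. Consider $\Sigma=I+\gamma^4VV^\top$ and $\mu=\gamma\nu$ as $\gamma\to\infty$. A rule of degree at most $r$ and rank at most $r+1$ has error at most*

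$$2^{-d-1}\sum_{j\le r}\binom dj+o(1).$$

*Every rule of degree less than $r$ has error at least $2^{-r-1}-o(1)$, uniformly over such rules.*

*Proof:* By the Vandermonde determinant, any $r+1$ rows of $[V,\nu]$ are independent, and so are any $r$ rows of $V$. If $|S|>r$, some $w$ supported on $S$ therefore satisfies $V^\top w=0$ and $\nu^\top w=1$. By (2), the Bayes error on $S$ tends to zero. Proposition 3.1 now gives the first assertion.

For the second, take any sequence of rules of degree less than $r$, with $\gamma\to\infty$. A rule with $w\equiv0$ has error $1/2$. For the others, normalize the function $w$ to have norm one and pass to a subsequential limit $w^*\ne0$. It has degree at most $r$, and $w^*(S)$ is supported on $S$.

Choose an inclusion-minimal $T$ with $\hat w^*(T)\ne0$. Then $w^*(T)\ne0$ and $|T|\le r$, so $V^\top w^*(T)\ne0$. A nonzero polynomial of degree at most $r$ is nonzero on at least a $2^{-r}$ fraction of the cube [15, Lemma 2.6]. Wherever $V^\top w^*\ne0$, the argument of $\Phi$ in (2) is $O(1/\gamma)$, and the error tends to $1/2$. □

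Take $d$ large. With one factor, every fixed weight vector can have error at least $1/4-o(1)$, while a dictionary of rank two is almost perfect. With two factors, every dictionary can have error at least $1/8-o(1)$, while a quadratic rule of rank three is almost perfect.

## 7 Conclusion and Future Work

For Gaussian classes in dimension at least five, the dictionary model removes all competition between patterns in exactly two situations: one common factor, or independent pairs. More generally, degree $t$ accommodates $t$ common factors and, apart from bounded blocks and boundedly many exceptional features, nothing else. Raising the rank of the dictionary does not substitute for raising its degree.

The rank bound in Theorem 5.1 is optimal, but we do not claim this for the other two bounds. Blocks of size $t+1$ occur, and we do not know whether larger ones are ever needed. It would also be useful to have a version of the theorem for rules that are only approximately optimal.
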